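\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem*{mainthm}{Main Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}
\title{Sharp Lower Bounds and Universality for Local Learning Coefficients of Three-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The local learning coefficient measures the effective dimension of a singular model near a given parameter. For three-layer neural networks, Kurumadani bounded the contribution of the redundant hidden units by $U/2$, where $U$ counts the items that can be bought with a given budget, demand and supply. The bound can be strict. It also leaves aside nonlinear polynomial activations when the true network has hidden units, and discrete inputs.

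In this paper, we prove that under the hypotheses of that bound the contribution is at least $(U-U^2/(4\alpha))/2$, where $\alpha\ge U$ is the demand. This holds for every analytic activation and all layer sizes. The counting rule can therefore be improved by a factor of at most $4/3$, and this constant is attained.

We then show that the two cases left aside are universal. For every nonlinear polynomial activation, the contribution of one redundant unit can be the learning coefficient of an arbitrary system of polynomial equations, up to a multiple of $1/2$ and with the same multiplicity. With finitely many inputs, the same holds for swish and GELU and every system with an isolated zero, and for $\tanh$ and every odd such system. For polynomial activations and $N$ input units, computing an upper bound on this contribution that is within a factor $N^{1-\delta}$ of it is NP-hard.
\end{abstract}

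\begin{keyword}
three-layer neural networks \sep singular learning theory \sep real log canonical threshold \sep universality
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A neural network with more hidden units than it needs is a singular statistical model. In its Bayesian free energy, half the number of parameters is replaced by the learning coefficient of Watanabe \cite{W09}. This coefficient enters the model selection criterion of Drton and Plummer \cite{DP}, and Lau et al.\ \cite{Lau} use its local version to measure the complexity of trained networks.

For three-layer networks, Aoyagi and Watanabe \cite{AW} determined the learning coefficient when the activation is linear. For $\tanh$ and related activations, Aoyagi \cite{A09,A13,A19} found upper bounds, as well as exact values for one input unit and in other special cases. Watanabe \cite{W01,W26} obtained upper bounds by integrating out the output weights. For polynomial networks, Graziani \cite{Gra} computed the coefficient when the parametrization has maximal rank along the whole real fibre, and Akkol et al.\ \cite{Akk} studied the fibres over targets of types $A_n$ and $D_n$.

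Kurumadani \cite{K} gave a single upper bound for general analytic activations, at the parameter $P_1$ where all redundant weights vanish. It takes the form of a counting rule. That paper shows that the rule is not always exact and raises the question of sharper bounds. It leaves polynomial activations with true hidden units to future work, and it notes that discrete inputs need a separate analysis.

We determine how far the rule can be sharpened, and we show what prevents an exact formula in the remaining two cases. First, we prove a lower bound that is always at least $3/4$ of the counting value. We know of no earlier published lower bound that matches the rule up to a constant for all activations and layer sizes. Second, we show that in the remaining cases the true hidden units can encode a system of polynomial equations, whose learning coefficient then appears as the contribution of a redundant unit at $P_1$.

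The second result is of the type introduced by Mn\"ev \cite{Mn} and Vakil \cite{Va}. The closest results we know are those of Shitov \cite{Sh} on tensor decompositions and of Bertschinger et al.\ \cite{Be} on training ReLU networks. They concern the solvability of equations and the numbers needed to solve them. Here we must preserve orders of vanishing, at a parameter of a prescribed form.

Section~\ref{sec:main} states the Main Theorem, and Section~\ref{sec:cons} draws consequences. Section~\ref{sec:proof} outlines the proof, and Section~\ref{sec:concl} lists open questions. Complete proofs are in the appendices.

\subsubsection*{Notation and assumptions}

We use the model of \cite{K},
\[
Y=A\sigma(BX)+\mathcal N,\qquad A\in\R^{M\times H},\quad B\in\R^{H\times N}.
\]
The input $X\in\R^N$ has compact support, and $\mathcal N$ is independent standard normal noise. The activation $\sigma\not\equiv0$ is real analytic with $\sigma(0)=0$. We put
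\[
S=\{m_1<m_2<\cdots\}:=\{m\mid\sigma^{(m)}(0)\ne0\}.
\]
The columns of $A$ are $a_i$, and the rows of $B$ are $b_i^\top$.

The true network $(A^*,B^*)$ has $H^*$ hidden units, and no column of $A^*$ vanishes. There are $J:=H-H^*$ redundant units. The Kullback--Leibler divergence is
\[
K(A,B)=\tfrac12\,\mathbb E\,|A\sigma(BX)-A^*\sigma(B^*X)|^2 ,
\]
and its zeros are the realization parameters. The realization parameter $P_1$ consists of the true units together with $a_i=0$ and $b_i=0$ for $i>H^*$. We write $r$ for the rank of the Fisher information matrix at $P_1$, which is the Hessian of $K$ there.

The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constant factors. Resolution of singularities gives the following description of the local learning coefficient $\lambda_P$ and its multiplicity $\mm_P$ \cite{W09,Lau}: in every sufficiently small neighborhood of a realization parameter $P$,
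\begin{equation}\label{eq:vol}
\vol\{K\le\eps^2\}\asymp\eps^{2\lambda_P}\log^{\mm_P-1}(1/\eps)\qquad(\eps\to0).
\end{equation}
We write $\lambda(H)$ for the infimum of $\lambda_P$ over all realization parameters in the whole weight space of width $H$.

In the same way, an analytic map $F\not\equiv0$ with $F(x)=0$ has a \emph{threshold} $\tau_x(F)$ and a multiplicity $\mm_x(F)$, defined by
\[
\vol\{|F|\le\eps\}\asymp\eps^{\tau_x(F)}\log^{\mm_x(F)-1}(1/\eps)\quad\text{near }x .
\]
Thus $\tau_x(F)/2$ is the learning coefficient of $|F|^2$ at $x$. We use four direct consequences of this definition.
\begin{itemize}
\item The pair $(\tau,\mm)$ depends only on $|F|$ up to $\asymp$. It is unchanged by analytic coordinate changes and by unused variables.
\item If maps in disjoint sets of variables are concatenated, then $\tau$ and $\mm-1$ add.
\item The threshold is at most the number of variables.
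\item We have $\tau_{x'}(F)\ge\tau_x(F)$ for all zeros $x'$ near $x$.
\end{itemize}

\section{Main Theorem}\label{sec:main}

We first recall the counting rule. Its hypothesis is the following.
\begin{itemize}
\item[(I)] The random variables $\sigma(b_i^{*\top}X)$, $\sigma'(b_i^{*\top}X)X_j$ and $X^\nu$ are linearly independent, where $i\le H^*$, $j\le N$, and $\nu$ runs over the multi-indices with $|\nu|\in S$.
\end{itemize}
This covers the non-polynomial case of \cite{K} and its polynomial case with $H^*=0$. For $J\ge1$, define the demand, the budget and the supplies by
\[
\alpha=MJ,\qquad\beta=NJ,\qquad n_s=M\binom{m_s+N-1}{m_s}.
\]
The largest amount that can be bought at the prices $m_s$ is
\[
U:=\max\Bigl\{\sum_s x_s\Bigm|0\le x_s\le n_s,\ \sum_s x_s\le\alpha,\ \sum_s m_sx_s\le\beta\Bigr\}.
\]
Kurumadani \cite[Main Theorem, Remark 2.1, Appendix A.1]{K} proved that, under (I),
\begin{equation}\label{eq:upper}
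2\lambda_{P_1}\le r+U,\qquad r=(M+N)H^* .
\end{equation}

\begin{mainthm}\leavevmode
\begin{itemize}
\item[(1)] Under {\rm(I)}, for all $N,M,J\ge1$,
\begin{equation}\label{eq:lower}
2\lambda_{P_1}\ \ge\ r+U-\frac{U^2}{4\alpha}\ \ge\ r+\frac34\,U .
\end{equation}
\item[(2)] Let $F\not\equiv0$ be a real polynomial map with $F(0)=0$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $\sigma$ is a polynomial of degree at least $2$.
\item[(b)] $S$ contains $1$ and some $m\ge2$, the origin is an isolated real zero of $F$, and every monomial of $F$ has degree congruent to $1$ modulo $m-1$.
\end{itemize}
Then there exist positive integers $N,H^*,\kappa$, a matrix $B^*$ and an input distribution with the following property. For all $H\ge H^*$ and $M>H^*+NH$, the true network with $A^*=\binom{I_{H^*}}{0}$ has minimal width and satisfies
\begin{equation}\label{eq:univ}
2\lambda_{P_1}=r+J\bigl(\kappa+\tau_0(F)\bigr),\qquad
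\mm_{P_1}=1+J\bigl(\mm_0(F)-1\bigr).
\end{equation}
The input is uniform on $[-1,1]^N$ in case {\rm(a)} and uniform on a finite set in case {\rm(b)}. In case {\rm(a)}, we also have
\begin{equation}\label{eq:global}
2\lambda(H)=2\lambda(H^*)+J\bigl(\kappa+\tau_0(F)\bigr).
\end{equation}
\end{itemize}
\end{mainthm}

Table~\ref{tab:cases} lists the systems $F$ covered by part (2) for common activations.

\begin{table}[htbp]
\centering\small
\caption{Systems realized by one redundant unit}\label{tab:cases}
\begin{tabular}{lll}
\toprule
Activation & Inputs & Polynomial systems $F$\\
\midrule
nonlinear polynomial & cube & all\\
swish, GELU, $e^x-1$ & finite set & all with an isolated zero\\
$\tanh$, $\sin$, $\arctan$ & finite set & all odd ones with an isolated zero\\
\bottomrule
\end{tabular}
\end{table}

\begin{rem}
For $J=0$, formula \eqref{eq:univ} gives $\lambda_{P_1}=r/2$ with multiplicity one. The singularity of $F$ therefore appears at $P_1$ only after a redundant unit is added.
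\end{rem}

\section{Consequences for three-layer neural networks}\label{sec:cons}

\subsection{The case where the independence condition holds}

The lower bound is the best possible one in terms of $U$ and $\alpha$, in the following sense.

\begin{cor}
The first inequality in \eqref{eq:lower} is attained for every rational value of $U/\alpha$ in $(0,1]$. Neither its coefficient $1/4$ nor the factor $3/4$ can be improved, even if only non-polynomial activations are allowed.
\end{cor}

\begin{proof}
Let $H^*=0$, $m_1=1$ and $M=H\ge N$, with $N$ even and $X$ uniform on a cube. Then $U=MN$, $\alpha=M^2$ and $U^2/(4\alpha)=N^2/4$. For $\sigma(x)=x$, the formula of \cite{AW} gives $2\lambda(H)=MN-N^2/4$. By homogeneity, this value is attained at the origin. This proves the first statement.

For nonlinear $\sigma$, put $\rho=\eps^{1/m_2}$ and $B=\rho B'$. For bounded $(A,B')$, we have $\sqrt K\lesssim\rho|AB'|+\eps$. Hence the set where $K\lesssim\eps^2$ has volume $\gtrsim\rho^{MN}(\eps/\rho)^{MN-N^2/4}$ near $P_1$, and
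\[
2\lambda_{P_1}\le U-\Bigl(1-\frac1{m_2}\Bigr)\frac{U^2}{4\alpha}.
\]
Now take $M=N$ and non-polynomial activations with $m_2\to\infty$.
\end{proof}

Thus the example $N=M=H$, $\sigma(x)=x$, used in \cite{K} to show that \eqref{eq:upper} can be strict, is a worst case when $N$ is even.

\begin{rem}
By \eqref{eq:lower}, the relative error of $U$ is at most $U/(4\alpha)$. For fixed $\sigma$, $N$ and $M$, this tends to zero as $H\to\infty$. Indeed, $U$ is bounded if $S$ is finite, and otherwise $U\le\sum_{s<k}n_s+\beta/m_k$ for every $k$.
\end{rem}

\subsection{The cases where the independence condition fails}

The denominator of $U$ always divides one of the prices $m_s$. It is therefore bounded for a polynomial activation and odd for $\tanh$. The actual coefficients obey no such restriction.

\begin{cor}
Fix either a nonlinear polynomial $\sigma$ and inputs uniform on a cube, or a nonlinear $\sigma$ with $\sigma'(0)\ne0$ and finitely supported inputs. Then every rational number in $[0,1)$ is the fractional part of $2\lambda_{P_1}$ for some network with one redundant unit.
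\end{cor}

\begin{proof}
Take $m=2$ in the first case and $m=m_2$ in the second. For $j\ge1$, put $k=(m-1)j$, $R=k+m$ and $F=(x_1^kx_2,\,x_1^R,\,x_2^R)$. This map satisfies the conditions on $F$ in (b). The threshold of a monomial map is given by its Newton polyhedron \cite{Lin}. Here this gives
\[
\tau_0(F)=\min\{y_1+y_2\mid ky_1+y_2\ge1,\ Ry_1\ge1,\ Ry_2\ge1\}=\frac{2+1/j}{R}.
\]
Apply the Main Theorem to $iR$ copies of $F$ in disjoint variables. Their threshold is $2i+i/j$.
\end{proof}

The construction also limits efficiently computable upper bounds. The next corollary is proved in Section~\ref{sec:hard}.

\begin{cor}\label{cor:hard}
Fix a nonlinear polynomial $\sigma$ and $0<\delta<1$. Let $X$ be uniform on $[-1,1]^N$, let $H=H^*+1$, and put $\Delta=\lambda_{P_1}-r/2$. Given integer matrices $(A^*,B^*)$ of minimal width, it is NP-hard to compute a number in $[\Delta,\,N^{1-\delta}\Delta]$. The same holds for $\Delta=\lambda(H^*+1)-\lambda(H^*)$.
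\end{cor}

\begin{rem}
For the networks in this reduction, a formal application of the counting rule gives $N/(2m_1)$. This is a valid upper bound on $\Delta$, within a factor $N\deg\sigma$. Indeed, $2\Delta=\tau_0(w)$ for a nonzero polynomial map $w$ with degrees in $S$, so $1/\deg\sigma\le2\Delta\le N/m_1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time bound improves the exponent of $N$ in this guarantee. The statement concerns the contribution of the redundant unit; the total $\lambda_{P_1}$ is dominated by $r/2$.
\end{rem}

\section{Proof of the Main Theorem}\label{sec:proof}

The proof has four steps, which are carried out in \ref{app:prep} and \ref{app:proof}. Steps 1 and 2 give part (1), and Steps 3 and 4 give part (2).

Step 1 replaces $K$ by a finite Vandermonde system. We order the redundant units by pivoted Gram--Schmidt orthogonalization and integrate out the output weights, as in \cite{W01,W26}.

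Step 2 bounds the volume available to each input weight in terms of the pivots. The resulting exponent is an affine function on a simplex, and its values at the vertices give \eqref{eq:lower}.

Step 3 gives an exact formula for networks with many outputs. Suppose that the random variables $\sigma(b^\top X)$, $b\in\R^N$, span a finite-dimensional subspace $\mathcal H$ of $L^2$. Let $\V$ be the space of functions
\[
b\mapsto\mathbb E[\sigma(b^\top X)\phi],\qquad\phi\in\mathcal H .
\]
If $\sigma$ is a polynomial and $X$ is uniform on a cube, then $\V$ is spanned by the monomials $b^\nu$ with $|\nu|\in S$. If $X$ has finite support $\Xi$, then $\V$ is spanned by the functions $\sigma(\xi^\top b)$ with $\xi\in\Xi$.

Given $Z\subset\R^N$, let $L\subset\mathcal H$ be the span of the $\sigma(b^\top X)$ with $b\in Z$, and assume $0\ne L\ne\mathcal H$. Choose $b_1^*,\dots,b_{H^*}^*\in Z$ that give a basis of $L$, and put $A^*=\binom{I_{H^*}}0$. We call this a \emph{true network attached to $Z$}. Its outputs span $L$, so its width is minimal. Let $w$ be a map whose components form a basis of
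\[
\V_Z:=\{g\in\V\mid g=0\text{ on }Z\}.
\]

\begin{prop}\label{prop:many}
Let $H\ge H^*$ and $M>H^*+NH$. Let $P=(A,B)$ be a realization parameter of a true network attached to $Z$. If $w(b_i)=0$ for all $i$, then
\[
2\lambda_P=MH^*+\sum_{i=1}^H\tau_{b_i}(w),\qquad
\mm_P-1=\sum_{i=1}^H\bigl(\mm_{b_i}(w)-1\bigr).
\]
Otherwise $2\lambda_P>MH^*+NH$. Moreover,
\[
r=MH^*+\sum_{i=1}^{H^*}\rank dw(b_i^*),\qquad
2\lambda(H)=2\lambda(H^*)+J\inf_{w(b)=0}\tau_b(w).
\]
\end{prop}

Step 4 constructs $Z$. We cannot use the real zero set of $F$, because it forgets orders of vanishing and may be a single point. Instead, we use equations of the form
\[
F(x)=\sum_k z_ku_k,\qquad z_k\in\{0,1\},
\]
and let $Z$ be the part of the solution set where $z\ne0$. This part is smooth. A finite-difference argument shows that every function in $\V_Z$ is $O(|F(x)|)$ at $z=0$. It follows that $\tau_0(w)-\tau_0(F)$ is an integer.

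\section{Conclusion}\label{sec:concl}

Under its independence hypothesis, the counting rule determines the contribution of the redundant units at $P_1$ up to the sharp factor $4/3$. For polynomial activations with true hidden units, an exact formula would compute the threshold of every polynomial system. For finite input sets and swish or GELU, it would compute the threshold of every polynomial system with an isolated zero.

Our examples use specially chosen true networks with many outputs. We do not know whether universality holds with a bounded number of outputs. We have not treated symmetric true weights, and part (1) concerns only the parameter $P_1$.

\appendix
\def\thesection{Appendix \Alph{section}}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\renewcommand{\thelem}{\Alph{section}.\arabic{lem}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Preparation for the Proof of the Main Theorem}\label{app:prep}

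\subsection{Lemmas for the lower bound}

Here and in Section~\ref{sec:pf1}, we number the redundant units $1,\dots,J$. Let $\theta\in\R^r$ be the displacement of the other weights from their true values.

For an integer $D$, let $v(x)\in\R^n$ list the monomials $x^\nu$ with $|\nu|\in S$ and $|\nu|\le D$, in order of their degrees $d_1\le\dots\le d_n$. We scale $v$ by a constant so that $|v|\le1$ on $[-1,1]^N$. Put
\[
g(a,b):=\sum_{i=1}^Ja_i\,v(b_i)^\top\in\R^{M\times n}.
\]

\begin{lem}\label{lem:red}
Assume {\rm(I)}. If $D$ is large enough, then $K\asymp|\theta|^2+|g|^2$ near $P_1$.
\end{lem}

\begin{proof}
Let $\mathcal O$ be the ring of convergent power series in $t_1,\dots,t_J$, with maximal ideal $\mathfrak n$. Let $\mathcal M\subset\mathcal O^J$ be the submodule generated by the vectors $(t_1^m,\dots,t_J^m)$, $m\in S$. Since $\mathcal O$ is Noetherian, those with $m\le D$ generate $\mathcal M$ when $D$ is large. By homogeneity, the others lie in $\mathfrak n\mathcal M$.

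Let $\sigma_{>D}$ be $\sigma$ minus its Taylor polynomial of degree $D$. The vector $(\sigma_{>D}(t_i))_i$ lies in $\mathfrak n\mathcal M+\mathfrak n^k\mathcal O^J$ for every $k$. By Krull's intersection theorem, it lies in $\mathfrak n\mathcal M$. Hence, for small $t$,
\[
\Bigl|\sum_ia_i\sigma_{>D}(t_i)\Bigr|\lesssim|t|\sum_{m\in S,\ m\le D}\Bigl|\sum_ia_it_i^m\Bigr| .
\]
Substitute $t_i=b_i^\top X$. Since $X$ is bounded, we obtain
\[
A\sigma(BX)-A^*\sigma(B^*X)=\Lambda(\theta,g)+O(|\theta|^2+|b||g|),
\]
where $\Lambda$ is a linear map into $(L^2)^M$. It consists of the first-order terms of the true units and the Taylor terms of degree at most $D$ of the redundant units. Condition (I) and $a_i^*\ne0$ show that $\Lambda$ is injective, which proves the lemma.
\end{proof}

The next lemma is a nonconcentration inequality of the kind studied by Gressman \cite{Gre}. We prove the version that we need. Write $|E|$ for Lebesgue measure.

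\begin{lem}\label{lem:det}
Let $1\le k\le n$ be an integer and let $\eta>0$. For all Borel sets $E\subset[-1,1]^N$ of positive measure,
\[
\sup_{x_1,\dots,x_k\in E}|v(x_1)\wedge\dots\wedge v(x_k)|\gtrsim|E|^{(1+\eta)(d_1+\dots+d_k)/N},
\]
with a constant independent of $E$.
\end{lem}

\begin{proof}
Order monomials lexicographically, comparing the exponents of the last variable first. We claim that there are $\rho_1,\dots,\rho_N>0$ with $\prod_l\rho_l\gtrsim|E|^{1+\eta}$ such that
\begin{equation}\label{eq:lead}
\sup_E|f|\gtrsim\rho^\nu
\end{equation}
for every polynomial $f$ of degree at most $D$ with leading term $x^\nu$.

For $N=1$, take $\rho_1=|E|$. This works because, for monic $f$ of degree $m\ge1$, the set $\{|f|\le\delta^m\}$ is covered by $m$ intervals of length $2\delta$.

For $N>1$ and $j\ge0$, let $E^{(j)}\subset[-1,1]^{N-1}$ be the set of $x'$ over which the fibre of $E$ has measure in $(2^{-j},2^{1-j}]$. Then $|E|\le2\sum_j2^{-j}|E^{(j)}|$. The indices with $2^{-j}<2^{-N-3}|E|$ contribute at most $|E|/4$ to the right-hand side. Hence some $j$ satisfies
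\[
2^{-j}|E^{(j)}|\gtrsim|E|/\log(2^{N+1}/|E|).
\]
Put $\rho_N=2^{-j}$, and obtain the other $\rho_l$ by induction from $E^{(j)}$, with $\eta/2$ in place of $\eta$. The product bound follows. To get \eqref{eq:lead}, regard $f$ as a polynomial in the last variable. Choose $x'\in E^{(j)}$ by applying the induction hypothesis to its leading coefficient, and then apply the case $N=1$ on the fibre over $x'$. This proves the claim.

Now take any $k$ monomials occurring in $v$, with exponents $\nu^1<\dots<\nu^k$. As a polynomial in $x_j$, the determinant $\det(x_i^{\nu^l})_{i,l\le j}$ has leading term $x_j^{\nu^j}$ times the preceding determinant. By \eqref{eq:lead}, we can choose $x_1,\dots,x_k\in E$ successively so that
\[
|v(x_1)\wedge\dots\wedge v(x_k)|\gtrsim|\det(x_i^{\nu^l})_{i,l\le k}|\gtrsim\rho^{\nu^1+\dots+\nu^k}.
\]
Apply this to the first $k$ monomials of $v$ and to their images under the $N$ cyclic permutations of the variables. The geometric mean of the $N$ lower bounds is $(\prod_l\rho_l)^{(d_1+\dots+d_k)/N}$.
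\end{proof}

\subsection{Lemmas for universality}

\begin{lem}\label{lem:switch}
Let $d\ge1$, $p=2d+1$ and $\zeta\ne0$. Let $F$ be an $\R^c$-valued analytic map with $F(x^0)=0$, and let $G$ be a local analytic diffeomorphism of $\R^c$ fixing $0$. Consider variables $z\in\{0,\zeta\}^p$ and $u=(u_1,\dots,u_p)\in(\R^c)^p$.

Let $g(x,z,u)$ be a finite sum of terms, analytic in $(x,u)$, each of which depends only on $x$ and on at most $d$ of the pairs $(z_k,u_k)$. Suppose that, for $(x,u)$ near $(x^0,0)$,
\[
z\ne0\quad\text{and}\quad F(x)=\sum_{k:\,z_k=\zeta}G(u_k)\qquad\Longrightarrow\qquad g(x,z,u)=0 .
\]
Then $|g(x,0,u)|\lesssim|F(x)|$ near $(x^0,0)$.
\end{lem}

\begin{proof}
First suppose that $u_k=0$ outside a set $I\subset\{1,\dots,p\}$ with $|I|\le d$. Let $T\subset I^c$ be nonempty. If we change $u_k$ from $0$ to $G^{-1}(F(x)/|T|)$ for each $k\in T$, then $(x,\zeta\mathbf 1_T,u)$ becomes a zero of $g$. Hence $g(x,\zeta\mathbf 1_T,u)=O(|F(x)|)$.

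Since $|I^c|>d$, each term of $g$ is independent of some $z_k$ with $k\in I^c$. Therefore
\[
\sum_{T\subset I^c}(-1)^{|T|}g(x,\zeta\mathbf 1_T,u)=0 ,
\]
and the term $T=\emptyset$ is also $O(|F(x)|)$.

For general $u$, let $u^T$ be obtained by setting $u_k=0$ for $k\notin T$. M\"obius inversion gives
\[
g(x,0,u)=\sum_I\sum_{T\subset I}(-1)^{|I\setminus T|}g(x,0,u^T).
\]
The inner sum vanishes for $|I|>d$, by the same cancellation. The remaining terms have already been bounded.
\end{proof}

\begin{lem}\label{lem:deg}
Let $m\ge2$, and let $F\not\equiv0$ be a polynomial map whose monomials have positive degrees congruent to $1$ modulo $m-1$. Then there is a polynomial map $F_1$, with monomials of degrees $1$ and $m$ only, such that
\[
\tau_0(F_1)-\tau_0(F)\in\mathbb Z_{\ge0},\qquad\mm_0(F_1)=\mm_0(F).
\]
If the origin is an isolated zero of $F$, then it is an isolated zero of $F_1$.
\end{lem}

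\begin{proof}
Put $y_\nu=x^\nu$ for $|\nu|=1$. Introduce a new variable $y_\nu$ for every $\nu$ with $1<|\nu|\le\deg F$ and $|\nu|\equiv1$ modulo $m-1$. For each such $\nu$, choose $\nu'\le\nu$ with $|\nu'|=|\nu|-m+1$.

Let $F_1$ consist of the polynomials $y_\nu-y_{\nu'}x^{\nu-\nu'}$ and of $F$ written as a linear function of the $y_\nu$. In the coordinates $x$ and $y'_\nu=y_\nu-x^\nu$ $(|\nu|>1)$, we have $|F_1|\asymp|F(x)|+|y'|$ near the origin.
\end{proof}

\section{Illustrative example}

Let $\sigma(x)=x+x^2+x^3$, let $X$ be uniform on $[-1,1]^2$, and let $Z=\{(t^2,t^3)\mid t\in\R\}$. The space $\V$ consists of the polynomials in two variables $(x,y)$ of degree at most $3$ without constant term. Their restrictions to $Z$ span the same space as $t^2,\dots,t^9$. Hence $H^*=8$, we may take $b_i^*=(i^2,i^3)$ for $1\le i\le8$, and $w=y^2-x^3$.

The threshold of $w$ is $1$ at each $b_i^*$ and $5/6$ at the origin. For $M>8+2H$, Proposition~\ref{prop:many} gives
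\[
r=8M+8,\qquad2\lambda_{P_1}=r+\tfrac56\,(H-8).
\]
The denominator $6$ cannot arise from a counting rule with prices $1$, $2$ and $3$.

\section{Detailed Proof of the Main Theorem}\label{app:proof}

\subsection{Steps 1 and 2: The lower bound}\label{sec:pf1}

Put $k=U/M$, which need not be an integer. Choose $D$ as in Lemma~\ref{lem:red}, and large enough that $n\ge k$. Define
\[
\omega_i=\min\{1,(k-i+1)_+\},\qquad\mu=\sum_i\omega_id_i .
\]
Each monomial accounts for $M$ items, so the cheapest $U$ items cost $M\mu$. Since $U$ items can be bought within the budget,
\begin{equation}\label{eq:budget}
M\mu\le NJ .
\end{equation}
By Lemma~\ref{lem:red} and \eqref{eq:vol}, we must bound the volume of the set where $|g(a,b)|\le\eps$ and all weights lie in $[-1,1]$. We may assume that $\eps$ is a negative power of $2$.

\paragraph{Ordering the units}
Let $L_j$ be the span of $v(b_1),\dots,v(b_{j-1})$. At the cost of a factor $J!$, we may assume that
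\[
h_j:=\dist(v(b_j),L_j)=\max_{i\ge j}\dist(v(b_i),L_j)\qquad(1\le j\le J).
\]
Then $1\ge h_1\ge\dots\ge h_J\ge0$. Let $\delta_j$ be the least element of $\{1,\frac12,\frac14,\dots,\eps\}$ that is at least $h_j$. There are $O(\log^J(1/\eps))$ possible sequences $(\delta_j)$, and we fix one of them.

\paragraph{The output weights}
Fix $b$ and an output coordinate $l$. If $\delta_j>\eps$, then $h_j>\delta_j/2$. The component of $\sum_ia_{l,i}v(b_i)$ along the $j$-th Gram--Schmidt vector is $h_ja_{l,j}$ plus terms with $i>j$. Given those terms, $a_{l,j}$ lies in an interval of length $4\eps/\delta_j$. This is trivially true also when $\delta_j=\eps$. The admissible $a$ therefore have volume
\begin{equation}\label{eq:a}
\lesssim\prod_{j=1}^J(\eps/\delta_j)^M .
\end{equation}

\paragraph{The input weights}
Given $b_1,\dots,b_{j-1}$, the weight $b_j$ lies in
\[
E_j=\{x\in[-1,1]^N\mid\dist(v(x),L_i)\le\delta_i\text{ for all }i\le j\}.
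\]
The spaces $L_i$ are nested, and $\dim L_i\le i-1$. In an orthonormal basis adapted to them, the $i$-th coordinate of $v(x)$ has absolute value at most $\delta_{\min(i,j)}$ on $E_j$. These bounds are nonincreasing in $i$. Lemma~\ref{lem:det} thus gives, for every integer $0\le k'\le n$,
\[
|E_j|^{(1+\eta)(d_1+\dots+d_{k'})/N}\lesssim\prod_{i\le k'}\delta_{\min(i,j)} .
\]
A weighted geometric mean of the cases $k'=\lfloor k\rfloor$ and $k'=\lceil k\rceil$ gives
\[
|E_j|^{(1+\eta)\mu/N}\lesssim\prod_i\delta_{\min(i,j)}^{\omega_i}.
\]
By \eqref{eq:budget}, it follows that
\begin{equation}\label{eq:b}
|E_j|^{1+\eta}\lesssim\prod_i\delta_{\min(i,j)}^{\omega_iM/J},
\end{equation}
uniformly in $b_1,\dots,b_{j-1}$.

\paragraph{Minimizing the exponent}
Write $\delta_j=\eps^{\gamma_j}$, so that $0\le\gamma_1\le\dots\le\gamma_J\le1$. By \eqref{eq:a}, \eqref{eq:b} and Fubini's theorem, the volume belonging to the fixed sequence is $\lesssim\eps^{\Psi(\gamma)/(1+\eta)}$, where
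\[
\Psi(\gamma)=M\sum_{j=1}^J(1-\gamma_j)+\frac MJ\sum_{j=1}^J\sum_i\omega_i\gamma_{\min(i,j)} .
\]
This function is affine, so its minimum on the simplex is attained at a vertex $\gamma_j=\mathbf 1_{j>l}$, $0\le l\le J$. There,
\[
\Psi=Ml+\frac MJ(J-l)(k-l)_+ .
\]
For $l\ge k$, this is at least $U$. For $l<k$, it equals
\[
Mk-\frac MJ\,l(k-l)\ \ge\ Mk-\frac{Mk^2}{4J}=U-\frac{U^2}{4\alpha}.
\]
We sum over the sequences $(\delta_j)$, multiply by $\eps^r$ for the variables $\theta$, and let $\eta\to0$. This proves the first inequality in \eqref{eq:lower}. The second follows from $U\le\alpha$. \qed

\subsection{Step 3: Proof of Proposition~\ref{prop:many}}

The space $\V_Z$ corresponds to the orthogonal complement of $L$ in $\mathcal H$. For a suitable basis $(\phi_l)$ of this complement, we can therefore write
\[
\sigma(b^\top X)=\sum_{j=1}^{H^*}\ell_j(b)\,\sigma(b_j^{*\top}X)+\sum_lw_l(b)\,\phi_l
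\]
with analytic functions $\ell_j$. Let $C$ and $W$ be the matrices with rows $\ell(b_i)^\top$ and $w(b_i)^\top$, $1\le i\le H$. Then
\[
K\asymp|AC-A^*|^2+|AW|^2 .
\]

At $P$, the matrix $C$ has rank $H^*$. After permuting the units, its upper square block $C_1$ is invertible. Split $A=(A_1,A_2)$, $C$ and $W$ accordingly, and use $\theta=AC-A^*\in\R^{M\times H^*}$ as a coordinate in place of $A_1$. With $T=W_2-C_2C_1^{-1}W_1$, we have
\[
AW=(\theta+A^*)C_1^{-1}W_1+A_2T .
\]
Let $A'$ be the first $H^*$ rows of $A_2$, and let $A''$ be the other $M-H^*$ rows. Near $P$,
\begin{equation}\label{eq:normal}
K\asymp|\theta|^2+|C_1^{-1}W_1+A'T|^2+|A''T|^2 .
\end{equation}

Put $V(\eps)=\vol\{B\mid|W|\le\eps\}$, with $B$ restricted to a small neighborhood of its value at $P$. Since $K\lesssim|\theta|^2+|W|^2$, we have $\vol\{K\le\eps^2\}\gtrsim\eps^{MH^*}V(\eps)$.

Conversely, $K\le\eps^2$ implies $|W|\lesssim\eps+|T|$. If $|W|$ exceeds a large multiple of $\eps$, then $|T|\gtrsim|W|$. In that case, each row of $A''$ lies in a slab of width $\lesssim\eps/|W|$. Hence
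\begin{equation}\label{eq:slab}
\vol\{K\le\eps^2\}\lesssim\eps^{MH^*}\int\min\{1,\eps/|W|\}^{M-H^*}\,dB .
\end{equation}

If $W\ne0$ at $P$, this gives $2\lambda_P\ge MH^*+M-H^*>MH^*+NH$.

If $W=0$ at $P$, then $V(\eps)\asymp\eps^\tau\log^{\mm-1}(1/\eps)$, where
\[
\tau=\sum_i\tau_{b_i}(w)\le NH,\qquad\mm-1=\sum_i(\mm_{b_i}(w)-1).
\]
The integral in \eqref{eq:slab} is $\lesssim\sum_{j\ge0}2^{-j(M-H^*)}V(2^j\eps)$. This is $\lesssim V(\eps)$ because $M-H^*>\tau$. The formulas for $\lambda_P$ and $\mm_P$ follow.

At $P_1$, we have $A_2=0$, $W=0$ and $C_1=I$. The products $A'T$ and $A''T$ vanish to second order there, so \eqref{eq:normal} gives the formula for $r$.

Finally, only parameters with $W=0$ matter for the infimum $\lambda(H)$. A matrix $B$ with $W=0$ belongs to a realization parameter exactly when some $H^*$ of its rows give a basis of $L$. The other $J$ rows are then arbitrary zeros of $w$. This gives the formula for $\lambda(H)$. \qed

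\medskip
Both constructions below use the following consequence. Suppose that, near each point of $Z$, the set $Z$ is the zero set of a submersion $Q$, and $|w|\gtrsim|Q|$. Since $w$ vanishes on $Z$, we get $|w|\asymp|Q|$ there. Hence $\tau_{b_i^*}(w)=\rank dw(b_i^*)$ and $\mm_{b_i^*}(w)=1$, and Proposition~\ref{prop:many} gives
\begin{equation}\label{eq:P1}
2\lambda_{P_1}=r+J\tau_0(w),\qquad\mm_{P_1}=1+J(\mm_0(w)-1).
\end{equation}

\subsection{Step 4(a): Polynomial activations}\label{sec:poly}

Let $d=\deg\sigma\ge2$. Let $\Phi:\R^n\to\R^c$ be a polynomial map of degree at most $2$, with $c\ge n$ and $\{|\Phi|\le1\}$ bounded. We will choose $\Phi$ from $F$ at the end. Put
\[
p=2d+1,\qquad e=c+p+1,\qquad q=4de,\qquad N=2+n+p+pc+q .
\]
Write a weight vector as
\[
b=(s,y,x,z,u,t)\in\R\times\R\times\R^n\times\R^p\times(\R^c)^p\times\R^q .
\]
Define $e$ quadratic forms and a cone by
\begin{gather*}
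Q(b)=\Bigl(s^2\Phi(x/s)-\sum_{k=1}^pz_ku_k,\ \ \bigl(z_k(z_k-s)\bigr)_{k\le p},\ \ sy-|t|^2\Bigr),\\
Z=\{b\mid Q(b)=0,\ z\ne0\}.
\end{gather*}
The last form serves to make the region of small $s$ negligible.

Since $Z$ is a cone, we may choose the components of $w$ homogeneous. The pair $(\tau_b(w),\mm_b(w))$ is then unchanged when $b$ is multiplied by a nonzero scalar. In particular,
\begin{equation}\label{eq:min}
\tau_0(w)=\inf_{w(b)=0}\tau_b(w).
\end{equation}
The space $\V_Z$ contains each component of $Q$ multiplied by any monomial of degree $d-2$. Hence
\begin{equation}\label{eq:wQ}
|w(b)|\gtrsim|b|^{d-2}|Q(b)| .
\end{equation}
At a point of $Z$, some $z_k$ equals $s\ne0$, and the Jacobian of $Q$ with respect to $(u_k,z,y)$ is invertible. Thus \eqref{eq:P1} holds, and $\tau_b(w)=e$ on $Z$.

\begin{lem}\label{lem:cone}\leavevmode
\begin{itemize}
\item[(i)] If $\Phi(x^0)=0$, then $w$ vanishes at $b^0=(1,0,x^0,0,0,0)$, and
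\[
\tau_{b^0}(w)=p+1+\tau_{x^0}(\Phi),\qquad\mm_{b^0}(w)=\mm_{x^0}(\Phi).
\]
\item[(ii)] Let $0<\tau\le c$ and $\mm\ge1$. If $\vol\{x\in\R^n\mid|\Phi|\le\eps\}\lesssim\eps^\tau\log^{\mm-1}(1/\eps)$ for small $\eps$, then
\[
\vol\{b\in[-1,1]^N\mid|w|\le\eps\}\lesssim\eps^{p+1+\tau}\log^{\mm-1}(1/\eps).
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $g$ be a component of $w$. Each monomial of $g$ involves at most $d$ of the pairs $(z_k,u_k)$. Apply Lemma~\ref{lem:switch} to $g(1,|t|^2,x,z,u,t)$, with $(x,t)$ in place of $x$, with $\zeta=1$, and with $G$ the identity. This gives $|g(1,|t|^2,x,0,u,t)|\lesssim|\Phi(x)|$ near $(x,u,t)=(x^0,0,0)$. By homogeneity and the mean value theorem,
\[
|w(b)|\lesssim|z|+\bigl|sy-|t|^2\bigr|+|\Phi(x/s)|\qquad\text{near }b^0 .
\]
The reverse inequality follows from \eqref{eq:wQ}. The functions $z$, $sy-|t|^2$ and $x/s$ are part of a coordinate system at $b^0$, so (i) follows.

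(ii) Let $|w(b)|\le\eps$. By \eqref{eq:wQ}, we have $|Q|\lesssim\min\{|b|^2,\eps|b|^{2-d}\}\le\eps^{2/d}$. If $|s|\le\eps^{1/(2d)}$, then the last component of $Q$ gives $|t|^2\lesssim\eps^{1/(2d)}$. This region has volume $\lesssim\eps^{q/(4d)}=\eps^e\le\eps^{p+1+\tau}$.

Now fix $s$ with $|s|>\eps^{1/(2d)}$. By \eqref{eq:wQ}, we have $|Q|\le\eta|s|^3$, where $\eta=C_0\eps|s|^{-d-1}$ for a constant $C_0\ge1$. Note that $\eps\le\eta\le C_0\eps^{1/4}$. The variables are restricted as follows.
\begin{itemize}
\item We have $|t|^2\le2|s|$. Given $t$, the variable $y$ lies in an interval of length $2\eta$.
\item Each $z_k$ is within $2\eta s^2$ of $0$ or of $s$.
\item If some $z_k$ is near $s$, then, given the other variables, $u_k$ lies in a ball of radius $2\eta$. This ball has volume $\lesssim\eta^c\le\eta^\tau$.
\item If all $z_k$ are near $0$, then $|\Phi(x/s)|\lesssim\eta$. Hence $x$ lies in a set of volume $\lesssim\eta^\tau\log^{\mm-1}(1/\eps)$.
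\end{itemize}
The slice at $s$ therefore has volume $\lesssim|s|^{q/2}\eta^{p+1+\tau}\log^{\mm-1}(1/\eps)$. Since $q/2=2de\ge(d+1)(p+1+\tau)$, the total power of $|s|$ is nonnegative. Integrating over $s$ proves (ii).
\end{proof}

Given $F$, take $F_1$ from Lemma~\ref{lem:deg} with $m=2$. For $x''\in\R^2$ and a small $\delta>0$, put
\[
\Phi(x',x'')=\bigl(F_1(\delta x'),\ |x'|^2+|x''|^2-1,\ 0,\dots,0\bigr),
\]
with enough zero components to ensure $c\ge n$. At $x^0=(0,(1,0))$, its threshold is $\tau=1+\tau_0(F_1)\le n$ and its multiplicity is $\mm=\mm_0(F)$. Integrating over $x''$ first, we get
\[
\vol\{|\Phi|\le\eps\}\le2\pi\eps\,\vol\{|x'|\le2\mid|F_1(\delta x')|\le\eps\}\lesssim\eps^\tau\log^{\mm-1}(1/\eps),
\]
provided that $\delta$ is small enough.

Lemma~\ref{lem:cone}(ii) now bounds the volume of $\{|w|\le\eps\}$ near the origin from above. Part (i), used at small multiples of $b^0$, gives a matching lower bound in every neighborhood of the origin. Thus
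\[
\tau_0(w)=p+2+\tau_0(F_1)=\kappa+\tau_0(F),\qquad\mm_0(w)=\mm_0(F)
\]
for a positive integer $\kappa$. Equation \eqref{eq:univ} follows from \eqref{eq:P1}. Equation \eqref{eq:global} follows from \eqref{eq:min} and Proposition~\ref{prop:many}. \qed

\subsection{Step 4(b): Finite input sets}

Take $F_1:\R^n\to\R^c$ from Lemma~\ref{lem:deg}. Its zero at the origin is isolated, so the \L ojasiewicz inequality gives $|F_1(x)|\gtrsim|x|^R$ near $0$ for some integer $R\ge m$.

For $k\in\{1,m\}$, the invertibility of the matrix $(j^i)_{1\le i,j\le R}$ gives numbers $\gamma_j$ with
\[
\sum_{j=1}^R\gamma_j\sigma(jt)=t^k+O(t^{R+1}).
\]
Forms of degree $k$ are spanned by $k$-th powers of linear forms. Hence there is a map $\Phi=F_1+O(|x|^{R+1})$ whose components are linear combinations of functions $\sigma(\xi^\top x)$, with $\xi$ in a finite set $\Xi_0$. It satisfies $|\Phi|\asymp|F_1|$ near $0$.

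The function $\psi(t)=\sigma(2t)/\sigma(t)$ is analytic near $0$, with $\psi(0)=2$. It is not constant, because $\sigma$ is not linear. Choose a small $\zeta\ne0$ such that
\[
\sigma(\zeta)\ne0,\qquad\psi(\zeta)\ne2,\qquad\psi'(\zeta)\ne0,\qquad\sigma'(\zeta)\ne\sigma'(0).
\]
Then $\chi(t):=\sigma(2t)-\psi(\zeta)\sigma(t)$ has simple zeros at $0$ and $\zeta$. For $t\in\R$ and $y\in\R^c$, put
\[
G(t,y)=\bigl(\sigma(t+y_j)-\sigma(t)-\sigma(y_j)\bigr)_{j\le c}.
\]
We have $G(0,\cdot)=0$, and $G(\zeta,\cdot)$ is a local diffeomorphism fixing $0$.

Write $b=(x,z,u)\in\R^n\times\R^3\times(\R^c)^3$. Let $X$ be uniform on the coefficient vectors of the following linear forms in $b$:
\[
\xi^\top x\ \ (\xi\in\Xi_0),\qquad z_k,\quad2z_k,\quad u_{k,j},\quad z_k+u_{k,j}\qquad(k\le3,\ j\le c).
\]
The components of
\[
Q(b)=\Bigl(\Phi(x)-\sum_{k=1}^3G(z_k,u_k),\ \chi(z_1),\ \chi(z_2),\ \chi(z_3)\Bigr)
\]
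belong to $\V$. Let $Z$ be the set of zeros of $Q$ with $z\in\{0,\zeta\}^3\setminus\{0\}$ and with $(x,u)$ in a small open neighborhood of $0$. Then $|w|\gtrsim|Q|$. Near each point of $Z$, the map $Q$ is a submersion with zero set $Z$. Thus \eqref{eq:P1} holds.

Near $b=0$, we have $|Q|\asymp|z|+|\Phi(x)|$. Every element of $\V$ is a sum of terms that involve at most one pair $(z_k,u_k)$. Lemma~\ref{lem:switch} with $d=1$ therefore gives $|w|\lesssim|z|+|\Phi(x)|$. Hence
\[
|w(b)|\asymp|z|+|F_1(x)|\qquad\text{near }0 .
\]
It follows that $\tau_0(w)=3+\tau_0(F_1)$ and $\mm_0(w)=\mm_0(F)$. Now \eqref{eq:P1} gives \eqref{eq:univ}, and the Main Theorem is proved. \qed

\subsection{Proof of Corollary~\ref{cor:hard}}\label{sec:hard}

We reduce from the NP-complete problem \textsc{Partition} \cite{Ka}. Given integers $\gamma_1,\dots,\gamma_n$, it asks whether $\sum_i\gamma_ix_i=0$ for some $x\in\{\pm1\}^n$. Apply the construction of Section~\ref{sec:poly} to
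\[
\Phi=\Bigl(x_1^2-1,\dots,x_n^2-1,\ \sum_i\gamma_ix_i,\ 0,\dots,0\Bigr),
\]
with $c>n$ components, and take $M=H^*+N(H^*+1)+1$. By \eqref{eq:P1}, \eqref{eq:min} and Proposition~\ref{prop:many}, both versions of $\Delta$ equal $\tau_0(w)/2$.

If the instance has a solution, then Lemma~\ref{lem:cone}(i) and \eqref{eq:min} give $2\Delta\le n+p+1$. If it has none, then $\{|\Phi|\le\eps\}$ is empty for small $\eps$. Lemma~\ref{lem:cone}(ii) with $\tau=c$ then gives $2\Delta\ge e>c$.

We have $N\le C_dc$ for an integer $C_d$ depending only on $d$. Take $c=(C_d(n+p+1))^{\lceil1/\delta\rceil}$, which is polynomial in $n$. Then $c\ge N^{1-\delta}(n+p+1)$. Hence any number in $[\Delta,N^{1-\delta}\Delta]$ decides the instance.

It remains to compute $B^*$ in polynomial time. For each of the $2^p-1$ nonzero $z\in\{0,1\}^p$, choose $k$ with $z_k=1$ and consider the map
\[
(s,x,t,(u_l)_{l\ne k})\mapsto s\,(1,|t|^2,x,z,u,t),\qquad u_k=\Phi(x)-\sum_{l\ne k}z_lu_l .
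\]
These maps have integer coefficients and degree at most $3$, and the union of their images is $Z\cup\{0\}$. The pullback of an element of $\V$ has degree at most $3d$. It therefore vanishes identically if it vanishes at all nonnegative integer points with coordinate sum at most $3d$.

Consequently, $L$ is spanned by the $\sigma(b^\top X)$ with $b$ among the images of these $N^{O(d)}$ points. Gaussian elimination on the integer vectors $(b^\nu)_{|\nu|\in S}$ selects the rows of $B^*$ from them. \qed

\begin{thebibliography}{99}
\bibitem{Akk} O. R. Akkol, A. B. Softa, N. E. \c{S}engezer, M. Tosun, Exact realization and fiber geometry of polynomial neural networks for $A_n$ and $D_n$ singularities, arXiv:2612.06174 (2026).
\bibitem{A09} M. Aoyagi, Log canonical threshold of Vandermonde matrix type singularities and generalization error of a three-layered neural network in Bayesian estimation, Int. J. Pure Appl. Math. 52 (2009).
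\bibitem{A13} M. Aoyagi, Consideration on singularities in learning theory and the learning coefficient, Entropy 15 (2013).
\bibitem{A19} M. Aoyagi, Learning coefficient of Vandermonde matrix-type singularities in model selection, Entropy 21 (2019).
\bibitem{AW} M. Aoyagi, S. Watanabe, Stochastic complexities of reduced rank regression in Bayesian estimation, Neural Networks 18 (2005).
\bibitem{Be} D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber, Training fully connected neural networks is $\exists\R$-complete, NeurIPS (2023).
\bibitem{DP} M. Drton, M. Plummer, A Bayesian information criterion for singular models, J. R. Stat. Soc. B 79 (2017).
\bibitem{Gra} G. Graziani, A note on the learning coefficient of exceptional singularities, arXiv:2611.25863 (2026).
\bibitem{Gre} P. T. Gressman, Geometric averaging operators and nonconcentration inequalities, Anal. PDE 15 (2022).
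\bibitem{Ka} R. M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, 1972.
\bibitem{K} Y. Kurumadani, Upper bounds for local learning coefficients of three-layer neural networks, arXiv:2603.12785 (2026).
\bibitem{Lau} E. Lau, Z. Furman, G. Wang, D. Murfet, S. Wei, The local learning coefficient: a singularity-aware complexity measure, arXiv:2308.12108.
\bibitem{Lin} S. Lin, Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals, J. Algebr. Stat. 8 (2017).
\bibitem{Mn} N. E. Mn\"ev, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in: Lecture Notes in Math. 1346, Springer, 1988.
\bibitem{Sh} Y. Shitov, How hard is the tensor rank?, arXiv:1611.01559 (2016).
\bibitem{Va} R. Vakil, Murphy's law in algebraic geometry: badly-behaved deformation spaces, Invent. Math. 164 (2006).
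\bibitem{W01} S. Watanabe, Learning efficiency of redundant neural networks in Bayesian estimation, IEEE Trans. Neural Networks 12 (2001).
\bibitem{W09} S. Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, 2009.
\bibitem{W26} S. Watanabe, A statistical difference between single-layer learning and hierarchical learning in wide neural networks, arXiv:2607.23397 (2026).
\end{thebibliography}
\end{document}
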